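\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Dsum}{\mathcal{D}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Cut}{\mathsf{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\hx}{\hat{x}}

\title{\LARGE\textbf{Event-Based Control With Advance Notice:\\ Exponential Versus Doubly Exponential Decay of the Benefit}}
\author{Claude}
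\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear-quadratic-Gaussian control with a price per actuation when every actuation instant must be fixed $d$ steps ahead, while the input values are computed online.
We ask how much of the benefit over the best time-triggered schedule remains.
For a positive-definite state weight and a stationary Kalman filter, the benefit decays at least exponentially in $d$.
It decays at least doubly exponentially if the problem is rigid, meaning that only finitely many periodic schedules are within some fixed margin per period of the optimum.
If the state matrix is invertible, the output matrix has full column rank, and the input weight is not too large, only three behaviors occur: the benefit vanishes, decays doubly exponentially, or decays exponentially.
The last one occurs exactly when rigidity fails.
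In the second case, under a visibility condition, the inner exponent is twice the closed-loop decay rate of optimal periodic control.
We exhibit a scalar plant that is rigid at almost every price and nonrigid at uncountably many.
\end{abstract}

\section{Introduction}

This paper examines how early the timings of a sparse controller can be fixed before the benefit of event-based control is lost.
The question comes from the rollout method of Nishida and Okano \cite{no1}, which selects the actuation instants for a block of $h$ steps at once and computes the input values online.
Knowing the instants early allows a network slot to be reserved or an actuator to be woken up.
However, the first instant of each block is decided without notice, and only after a search over $2^h$ patterns.
If the search or the reservation takes $d$ steps, every timing must rely on data that are at least $d$ steps old, although the input values can still use current data.

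Two lines of earlier work bear on this situation.
The first shows that state-dependent timings outperform periodic ones \cite{astrom,antunes}.
For sparse actuation, \cite{no1} bounds the rollout cost by that of periodic control plus $1/h$, and the sequel \cite{no2} proves, under additional conditions, a strict improvement over a prescribed period.
The predictive triggers of \cite{trimpe} announce transmissions ahead of time, and the resulting loss is studied for those particular rules.
The second line concerns schedules that are fixed entirely in advance.
For sensor scheduling, periodic schedules approximate the optimum arbitrarily well \cite{zhao}, and the scalar discounted problem is solved by threshold rules that generate mechanical words \cite{dance}.
To our knowledge, neither line determines what the best policy can gain with a prescribed notice.

This paper answers that question for long notice.
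Let $\Gamma_d$ be the largest possible gain over the best time-triggered schedule.
With a positive-definite state weight and a stationary filter, we prove that $\Gamma_d$ is at most exponentially small.
If the time-triggered problem is rigid, it is at most doubly exponentially small.
Under rank and nondegeneracy conditions, we then have
\[
 \exp(-Ke^{2\chi d})\le\Gamma_d\le\exp(-ce^{2\chi d})
\]
for large $d$, where $\chi$ is the closed-loop decay rate of optimal periodic control.
If the problem is not rigid, the rank conditions and a bound on the input weight give $\Gamma_d\ge e^{-Kd}$, so that intermediate rates are excluded.
The upper bounds cover all policies with notice $d$, including nonlinear ones, and the lower bounds come from explicit algorithms.

Our analysis borrows the closing argument and the notion of excess from ergodic optimization \cite{yuan,clt}.
In particular, Yuan and Hunt \cite{yuan} showed for hyperbolic systems that periodic optima can withstand small perturbations of the cost, whereas nonperiodic ones cannot.
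Their results do not yield our bounds, since the perturbation here is random, unbounded, and influenced by the controller.

Section~\ref{sec:problem} states the problem.
Section~\ref{sec:alg} introduces rigidity and two reservation algorithms, and Section~\ref{sec:main} gives the bounds.
Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Ind\{\cdot\}$ for an indicator.
A word is a finite, nonempty binary sequence.
The constants $c>0$, $K<\infty$, and $\gamma\in(0,1)$ may change between occurrences.
They may depend on the plant and the weights, but not on the notice, the policy, or the length of a word.

\section{Problem Formulation}
\label{sec:problem}

As in \cite{no1}, the plant is
\[
 x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\]
where $x_k\in\mathbb{R}^n$, $(A,B)$ is controllable, and $(A,C)$ is observable.
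The noises are i.i.d.\ centered Gaussian sequences with covariances $\Omega_w,\Omega_v\succ0$.
They are independent of each other and of the Gaussian initial state.
A triggering variable $\delta_k\in\{0,1\}$ forces $u_k=0$ when $\delta_k=0$.
The input is a function of the information $\Iset_k$, which consists of the outputs up to time $k$ and the earlier decisions.
With $R\succ0$ and $\theta>0$, the cost is taken in the form of \cite{no2}:
\begin{align*}
 J&=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E[g_k],\\
 g_k&=x_k^\T Qx_k+u_k^\T Ru_k+\theta\delta_k.
\end{align*}
The next assumption is also made in \cite{no1,no2}, and it is in force throughout.

\begin{assumption}\label{as:1}
$Q\succ0$, and the covariance of $x_0$ is the stationary a priori error covariance of the Kalman filter.
\end{assumption}

Let $\Sigma\succ0$ be the a posteriori error covariance.
Under any policy, $\hx_k=\E[x_k\mid\Iset_k]$ obeys
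\[
 \hx_{k+1}=A\hx_k+Bu_k+\omega_k.
\]
The innovation $\omega_k$ is independent of $\Iset_k$ and is centered Gaussian with covariance $W=A\Sigma A^\T+\Omega_w-\Sigma$.

A policy has \emph{notice} $d\ge1$ if $\delta_k$ is deterministic for $k<d$ and is a function of $\Iset_{k-d}$ for $k\ge d$.
It is \emph{time-triggered} if all $\delta_k$ are deterministic.
In both cases, $u_k$ may use all of $\Iset_k$.
Let $J_d$ and $J_\infty$ be the infima of $J$ over these two classes.
Our object is the \emph{benefit}
\[
 \Gamma_d\coloneqq J_\infty-J_d,
\]
which is nonnegative and nonincreasing in $d$.
Note that $J_\infty$ allows arbitrary patterns, not only equally spaced ones.

\section{Proposed Reservation Algorithms}
\label{sec:alg}

We first express costs through Riccati recursions.
We then describe the optimal periodic schedules and construct two policies with notice $d$.

\subsection{Preliminaries on the Riccati Recursion}

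For $P\succeq0$ and $\delta\in\{0,1\}$, define
\begin{align*}
 F(P)&\coloneqq-(R+B^\T PB)^{-1}B^\T PA,\\
 \Theta_\delta(P)&\coloneqq A+\delta BF(P)=(I+\delta BR^{-1}B^\T P)^{-1}A,\\
 \Ric_\delta(P)&\coloneqq Q+A^\T P\Theta_\delta(P),\\
 \ell(P)&\coloneqq\tr(WP)+\tr(Q\Sigma).
\end{align*}
Let $P_*$ be the fixed point of $\Ric_1$.
If $\Pi_{k+1}\succeq0$ is a bounded function of $\Iset_k$ and $\tilde u_k=u_k-\delta_kF(\Pi_{k+1})\hx_k$, completing the square gives
\begin{multline}\label{eq:square}
 \E[g_k+\hx_{k+1}^\T\Pi_{k+1}\hx_{k+1}\mid\Iset_k]
 =\hx_k^\T\Ric_{\delta_k}(\Pi_{k+1})\hx_k\\
 +\ell(\Pi_{k+1})+\theta\delta_k+\tilde u_k^\T(R+B^\T\Pi_{k+1}B)\tilde u_k.
\end{multline}
The \emph{trajectory} of a word $\sigma=\sigma_0\cdots\sigma_{m-1}$ from $T\succeq0$ is given by $P_m=T$ and $P_k=\Ric_{\sigma_k}(P_{k+1})$.
We write $\Ric_\sigma(T)=P_0$ and
\[
 \En(\sigma,T)\coloneqq\sum_{k=0}^{m-1}\bigl(\ell(P_{k+1})+\theta\sigma_k-J_\infty\bigr).
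\]

\subsection{Optimal Periodic Schedules and Rigidity}

The map $\Ric_\sigma$ has at most one fixed point $T$ (see Appendix~\ref{app:prelim}).
We define the \emph{excess} of $\sigma$ as $E(\sigma)\coloneqq\En(\sigma,T)$, with $E(\sigma)=\infty$ if there is no fixed point.
Repeating $\sigma$ with the gains of this periodic trajectory costs $J_\infty+E(\sigma)/m$, so $E(\sigma)\ge0$.
Periodic trajectories satisfy $P_k\succeq P_*$.
The excess of a two-sided periodic schedule means that of one least period.

\begin{definition}
The problem is \emph{rigid} if, for some $c>0$, only finitely many periodic schedules have excess below $c$.
\end{definition}

The excess is counted per period, not per step.
Rigidity thus says that departing from the optimal patterns has a fixed cost, however rarely it is done.
It is the analogue of the Peierls condition in statistical mechanics.

In the rigid case, let $\Yset$ be the finite set of periodic schedules with zero excess, and let $q$ be a common period.
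Lemma~\ref{lem:defect} below shows that $\Yset\neq\emptyset$.
For $\sigma\in\Yset$ with periodic trajectory $(P_t)$, put $\Theta^\sigma_t=\Theta_{\sigma_t}(P_{t+1})$.
The \emph{multipliers} are the eigenvalues of the matrices $\Theta^\sigma_{q-1}\cdots\Theta^\sigma_0$, $\sigma\in\Yset$.
We write their largest modulus as $e^{-\chi q}$, where $\chi\in(0,\infty]$.

A \emph{slowest mode} is a complex solution of $\xi_{t+1}=\Theta^\sigma_t\xi_t$, $t\in\mathbb{Z}$, for some $\sigma\in\Yset$, such that $\xi_{t+q}=\lambda\xi_t$ with $|\lambda|=e^{-\chi q}$.
It is \emph{visible} if $F(P_{t+1})\xi_t\neq0$ at some $t$ with $\sigma_t=0$.
In other words, an extra actuation would be used against it.

\subsection{Algorithm Design}

The first algorithm is a rollout step that reacts to rare, large disturbances.
Take $\sigma\in\Yset$ and $t_0$ with $\sigma_{t_0}=0$, and define
\begin{align*}
 M&\coloneqq\Ric_0(P_{t_0+1})-\Ric_1(P_{t_0+1})\succeq0,\\
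 \Phi_d&\coloneqq\Theta^\sigma_{t_0-1}\cdots\Theta^\sigma_{t_0-d}.
\end{align*}

\paragraph*{Algorithm 1}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For each $t>d$ with $t\equiv t_0\pmod{q(d+1)}$, reserve the slot $t$ at time $t-d$ if $\|M^{1/2}\Phi_d\hx_{t-d}\|^2\ge\theta+1$.
\item Set $\delta_t=1$ at reserved slots and $\delta_t=\sigma_t$ elsewhere.
\item Apply $u_t=\delta_tF(P_{t+1})\hx_t$.
\end{enumerate}

The second algorithm uses ordinary disturbances to break a tie.
Take two cyclic shifts $\sigma^+,\sigma^-$ of a word of length $m$ and finite excess, and suppose that they first differ at position $L>d$.
Let $P^\pm_j$ be their periodic trajectories, and put $X_j=P_j^+-P_j^-$ and $r=L-d$.
Time is divided into blocks of length $m$, and indices refer to the current block.

\paragraph*{Algorithm 2}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item At position $r$, set $s=+1$ if $\omega_{r-1}^\T X_r\omega_{r-1}$ is below the median of its distribution, and $s=-1$ otherwise.
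\item Use the pattern $\sigma^s$ in the block.
\item Apply $u_j=\delta_jF(\Pi_{j+1})\hx_j$, where $\Pi_j=P^s_j$ for $r<j<m$ and $\Pi_j=(P_j^++P_j^-)/2$ otherwise.
\end{enumerate}
The first $L$ letters do not depend on $s$, so this policy also has notice $d$.

\section{Performance Guarantees and Limits Under Advance Notice}
\label{sec:main}

The upper bounds need only Assumption~\ref{as:1}.
The lower bounds use the following conditions.

\begin{assumption}\label{as:2}
$A$ is invertible and $\rank C=n$.
\end{assumption}

\begin{assumption}\label{as:3}
$\lambda_{\max}(R^{-1}B^\T P_*B)\ge1$.
\end{assumption}

The rank condition is that of \cite{no1}, and it gives $W\succ0$.
Invertibility holds for sampled continuous-time plants.
Assumption~\ref{as:3} does not involve $\theta$, and it holds if $u^\T B^\T QBu\ge u^\T Ru$ for some $u\neq0$.

\begin{theorem}\label{thm:all}
Under Assumption~\ref{as:1}, $\Gamma_d\le Ke^{-cd}$ for all $d$.
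\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:all}.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let Assumption~\ref{as:1} hold and let the problem be rigid.
The following statements hold for all large $d$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For each fixed $\chi'\in(0,\chi)$, there is $c>0$ such that
\[
 \Gamma_d\le\exp(-ce^{2\chi'd}).
\]
One may take $\chi'=\chi$ if $\chi<\infty$ and the multipliers of largest modulus are semisimple.
\item If $\Yset$ contains only the schedule $\delta_k\equiv1$, then $\Gamma_d=0$.
\item Otherwise, under Assumption~\ref{as:2}, Algorithm~1 gives $\Gamma_d\ge\exp(-e^{Kd})$.
If, in addition, some slowest mode is visible, it gives
\[
 \Gamma_d\ge\exp(-Ke^{2\chi d}),
\]
and hence $d^{-1}\log\log(1/\Gamma_d)\to2\chi$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:rigid}.
\end{proof}

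The double exponential has a simple interpretation.
While a reservation is pending, the slots already scheduled reduce the disturbance by the factor $e^{-\chi d}$.
Changing a rigid schedule has a fixed cost, so it pays only after a disturbance of order $e^{\chi d}$.
The bound is the Gaussian probability of such an event.
Without rigidity, some changes are almost free, and the benefit is much larger.

\begin{theorem}\label{thm:soft}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and suppose that the problem is not rigid.
Then Algorithm~2, with suitable words, gives $\Gamma_d\ge e^{-Kd}$ for all large $d$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:soft}.
\end{proof}

The three theorems combine into a classification.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:1}--\ref{as:3}, exactly one of the following holds for all large $d$:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
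\item $\Gamma_d=0$;
\item $\exp(-e^{Kd})\le\Gamma_d\le\exp(-e^{cd})$;
\item $e^{-Kd}\le\Gamma_d\le e^{-cd}$.
\end{enumerate}
Case (c) occurs if and only if the problem is not rigid.
\end{corollary}

For example, a decay like $e^{-d^2}$ is impossible.
In cases (b) and (c), event-based control strictly outperforms every time-triggered schedule, however long the notice is.

\begin{remark}
Suppose that the algorithm of \cite{no1} is modified to select each pattern $d$ steps before its block begins.
The resulting policy has notice $d$.
Its gain over $J_\infty$ therefore obeys Theorem~\ref{thm:all}, and Theorem~\ref{thm:rigid}(i) in the rigid case, for every horizon $h$ and every base policy.
\end{remark}

Two lemmas on deterministic schedules underlie these results.
Call a word of length $q+1$ \emph{irregular} if it occurs in no member of $\Yset$.

\begin{lemma}\label{lem:defect}
Let the problem be rigid.
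Then $\Yset\neq\emptyset$.
For every $b$ there are $c,K$ such that $\En(\sigma,T)\ge c\nu-K$ whenever the trajectory is bounded by $b$, where $\nu$ counts the occurrences of irregular words in $\sigma$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:defect}.
\end{proof}

\begin{lemma}\label{lem:tie}
Let the problem be nonrigid.
For every large $L$, some word of length at most $e^{KL}$ and excess at most $K\gamma^L$ has two cyclic shifts that first differ at position $L$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:tie}.
\end{proof}

\section{Illustrative Examples}
\label{sec:ex}

Our first example has arbitrary order and is not asymptotically stable.
Its optimal schedule is the equally spaced one used as the base policy in \cite{no1}.

\begin{proposition}\label{prop:full}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
Suppose that $A$ has spectral radius at least one, $B$ is square and invertible, and $R=\varepsilon I$.
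For every $\theta$ outside a countable set, there is $p$ such that, for all small $\varepsilon$, the problem is rigid and $\Yset$ consists of the schedules that actuate once every $p$ steps.
\end{proposition}

If $p\ge2$, every nonzero mode is visible, because $F(P_{t+1})$ is invertible.
Thus $d^{-1}\log\log(1/\Gamma_d)\to2\chi$ for these plants.

The second example shows that the price alone can change the type of decay.

\begin{proposition}\label{prop:scalar}
Let $A=1/2$, $B=C=Q=R=1$, $\Omega_w=7/4$, and $\Omega_v=2$, with the stationary filter.
The problem is rigid for almost every $\theta>0$ and nonrigid for uncountably many $\theta\in[1/8,16/63]$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:ex}.
The scalar plant satisfies Assumptions~\ref{as:1}--\ref{as:3}, so its benefit decays exponentially at the nonrigid prices.
At a rigid price, the proof shows that all members of $\Yset$ have the same actuation rate.
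If this rate is below one, as it is for $\theta>16/63$, then $\log(1/\Gamma_d)$ is of exact order $e^{2\chi d}$, with $e^{2\chi}\ge4$.

\section{Conclusion}
\label{sec:concl}

We have bounded the benefit of event-based actuation when timings must be announced in advance.
Under Assumptions~\ref{as:1}--\ref{as:3}, rigidity of the time-triggered problem decides between exponential decay and at least doubly exponential decay.
We have not identified the exponent in the nonrigid case or removed Assumption~\ref{as:3} from Corollary~\ref{cor}.
Whether almost every plant of a given order is rigid also remains open.

\appendix

We begin with three facts about the Riccati recursion and then prove the results of Sections~\ref{sec:main} and~\ref{sec:ex}.

\subsection{Preliminary Lemmas}
\label{app:prelim}

The following properties are standard.
The maps $\Ric_\delta$ are monotone, and $Q\preceq\Ric_1(P)\preceq\Ric_0(P)$.
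Deadbeat control gives a matrix $\bar P$ with $\Ric_1^n(P)\preceq\bar P$ for all $P$.
Moreover, with $\Theta=\Theta_\delta(P)$ and $\Theta'=\Theta_\delta(P')$,
\begin{align}
 \Theta^\T P\Theta&\preceq\Ric_\delta(P)-Q,\label{eq:lyap}\\
 \Ric_\delta(P')-\Ric_\delta(P)&=\Theta'^\T(P'-P)\Theta\label{eq:diff}\\
 &\preceq\Theta^\T(P'-P)\Theta.\label{eq:conc}
\end{align}

\begin{lemma}\label{lem:forget}
For every $b$ there are $K,\gamma$ with the following property.
Let the trajectory of $\sigma$ from $T$ be bounded by $b$, and put $\Theta_k=\Theta_{\sigma_k}(P_{k+1})$.
Then
\[
 \Theta_k^\T P_{k+1}\Theta_k\preceq\gamma^2P_k,\qquad
 \|\Theta_{j-1}\cdots\Theta_i\|\le K\gamma^{j-i}.
\]
If $\|T'\|\le2b$, the trajectory from $T'$ satisfies $\|P'_k-P_k\|\le K\gamma^{m-k}\|T'-T\|$.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:lyap} and $Q\succ0$.
It implies the second, since $P_k\succeq Q$ for $k<m$ and the last factor is bounded.
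By \eqref{eq:conc}, the trajectory from $T'$ is bounded, so its closed-loop products are bounded too.
Iterating \eqref{eq:diff} gives the last claim.
\end{proof}

In particular, fixed points of $\Ric_\sigma$ are unique.
Also, if two positions of a bounded trajectory begin the same $H$ letters, their matrices differ by at most $K\gamma^H$.

\begin{lemma}\label{lem:energy}
\mbox{}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item The minimizers of $\En(\cdot,0)$ among words of a given length have uniformly bounded trajectories and $\En\le0$.
Furthermore, $J_\infty$ is the infimum of the costs of periodic schedules.
\item Every trajectory satisfies $\En(\sigma,T)\ge-K$ and $\En(\sigma,T)\ge c\max_j\|P_j\|-K(1+\|T\|)$.
\item Periodic trajectories with $E(\sigma)\le1$ are uniformly bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\ell(P)=\tr(\Omega_wP)+\tr(\Sigma(\Ric_0(P)-P))$, we have
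\begin{equation}\label{eq:coer}
 \sum_{k=j}^{i-1}\ell(P_{k+1})\ge\sum_{k=j}^{i-1}\tr(\Omega_wP_{k+1})+\tr(\Sigma(P_j-P_i)).
\end{equation}
Put $a=\ell(\bar P)+\theta$.
Given $j$, let $i\ge j$ be the first index with $\tr(\Omega_wP_i)\le a$, or $i=m$ if there is none.
Then
\begin{equation}\label{eq:stretch}
 \sum_{k=j}^{i-1}\ell(P_{k+1})\ge(i-j)a+\tr(\Sigma P_j)-K(1+\|T\|).
\end{equation}

Let $\sigma$ be a minimizer from $T=0$, and replace $\sigma_j,\dots,\sigma_{i-1}$ by ones.
No matrix increases, and the terms $\ell(P_{k+1})+\theta\sigma_k$ with $j\le k<i$ now total at most $(i-j)a+K$.
Optimality and \eqref{eq:stretch} give $\tr(\Sigma P_j)\le K$.

Let $s_m$ be the minimum of $\En(\sigma,0)+mJ_\infty$ over words of length $m$.
Monotonicity and Lemma~\ref{lem:forget} give
\[
 s_m+s_{m'}\le s_{m+m'}\le s_m+s_{m'}+K.
\]
Hence $\alpha=\lim s_m/m$ exists, $\alpha\le a$, and $m\alpha-K\le s_m\le m\alpha$.
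By \eqref{eq:square}, a time-triggered policy costs at least $s_m$ in $m$ steps, so $J_\infty\ge\alpha$.
Conversely, append $n$ ones to a minimizer $\sigma$.
The resulting map is bounded by $\Ric_\sigma(\bar P)$, so its iterates from zero increase to a fixed point.
By Lemma~\ref{lem:forget}, the cost per period is at most $s_m+K$.
Thus $J_\infty=\alpha$, which proves (i).

The first bound in (ii) follows by monotonicity.
For the second, use \eqref{eq:stretch} on $[j,i)$ and the first bound on the other two parts of the word.

For (iii), suppose that $\tr(\Omega_wP_i)\le a$ for some $i$.
Then apply (ii) to the cyclic shift with terminal matrix $P_i$.
Otherwise, \eqref{eq:coer} over a full period gives $E(\sigma)\ge\tr(\Omega_wP_j)-J_\infty$ for every $j$.
\end{proof}

\begin{lemma}\label{lem:close}
\mbox{}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If a trajectory is bounded by $b$ and $\varepsilon=\|P_0-T\|$ is small enough in terms of $b$, then $E(\sigma)\le\En(\sigma,T)+K\varepsilon$, where $K$ depends on $b$.
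\item Let $E(\sigma)\le1$ and let $H$ be large.
Suppose that two positions split a period into words $U$ and $V$ and begin the same $H$ letters of the periodic schedule.
Then $E(U)+E(V)\le E(\sigma)+K\gamma^H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $P_0\succeq Q$, we have $P_0\preceq(1+K_0\varepsilon)T$ for a constant $K_0$.
Put $t=2K_0\varepsilon/(1-\gamma^2)\le1$ and $T'=(1+t)T$.
By \eqref{eq:conc} and Lemma~\ref{lem:forget},
\[
 \Ric_\sigma(T')\preceq(1+t\gamma^2)P_0\preceq T'.
\]
The iterates from $T'$ therefore decrease to a fixed point, and $E(\sigma)\le\En(\sigma,T')\le\En(\sigma,T)+K\varepsilon$.
For (ii), apply (i) to $U$ and $V$, using Lemma~\ref{lem:energy}(iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:defect}}
\label{app:defect}

If $\Yset$ is empty, set $q=1$ for the moment.
By rigidity, there is $c_0>0$ such that every periodic schedule outside $\Yset$ has excess at least $c_0$.
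Fix a large $H>q$.
Consider the starting positions of irregular words that are at least $H$ letters from the end of $\sigma$.
Classify them by their residue modulo $H$ and by the $H$ letters that they begin.
Some class has at least $(\nu-H)/(H2^H)$ members.

The word between two consecutive members contains an irregular word, so its excess is at least $c_0$.
Its two end matrices differ by at most $K\gamma^H$.
For $H$ large in terms of $b$, Lemma~\ref{lem:close}(i) shows that it contributes at least $c_0/2$ to $\En(\sigma,T)$.
The remaining two ends of $\sigma$ contribute at least $-K$ by Lemma~\ref{lem:energy}(ii).
This proves the inequality.
If $\Yset$ were empty, then $\nu=m-1$ for every word, which contradicts Lemma~\ref{lem:energy}(i).
\hfill\QED

\subsection{Proof of Lemma~\ref{lem:tie}}
\label{app:tie}

Regard a schedule as a walk whose vertex at time $t$ is the word $\sigma_t\cdots\sigma_{t+L-1}$.
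There are $2^L$ vertices, and closed walks correspond to periodic schedules.
Call a closed walk \emph{plain} if it goes some number of times around one simple cycle.

Since the problem is not rigid, some schedule has least period greater than $2^L$ and excess at most $\gamma^L$.
One period of its walk is not plain.
Take a shortest closed stretch of this walk that is not plain.
By Lemma~\ref{lem:close}(ii), its word has excess at most $K\gamma^L$.
All shorter closed stretches within it are plain.

Remove the final edge.
Follow the remaining walk from its first vertex to the last visit to that vertex, take one edge, and repeat.
This divides it into at most $2^L$ plain or empty closed stretches joined by single edges.
Choose an integer $H=O(L)$ with $2^L\gamma^H\le\gamma^L$.
From each stretch with at least $H+2^L$ edges, delete initial full turns in one operation, leaving between $H$ and $H+2^L$ edges.

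The two ends of a deleted part begin the same $H$ letters.
By Lemma~\ref{lem:close}(ii), each operation raises the excess by at most $K\gamma^H$.
The excess therefore stays below $K\gamma^L\le1$ throughout.
The final closed walk has length at most $2^L(H+2^L+1)$.
It uses the same edges as before, so it is not plain and leaves some vertex by two different edges.
The cyclic shifts starting at these two visits first differ at position $L$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:all}}
\label{app:all}

Fix a policy with notice $d$ and finite cost.
Its schedule may produce unbounded Riccati matrices, so we cut it into segments.
By Lemma~\ref{lem:energy}(ii), there is $b_0$ such that $\En(\sigma,0)\ge1$ whenever the trajectory from zero exceeds $b_0$ in norm.
Time $0$ is a \emph{cut}.
After a cut $t'$, the next cut is the first $t$, if any, for which the trajectory of $\delta_{t'}\cdots\delta_{t-1}$ from zero exceeds $b_0$.
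Set $\Cut_t\equiv0$ at cuts and $\Cut_t=\Ric_{\delta_t}$ elsewhere.

Let $T_t\succeq0$ be uniformly bounded functions of $\delta_0,\dots,\delta_{t-1}$, to be specified.
For $k\le t$, define
\begin{gather*}
 P_k^t\coloneqq\Cut_k\circ\cdots\circ\Cut_{t-1}(T_t),\\
 \Delta_k^t\coloneqq P_k^{t+1}-P_k^t,\qquad\Pi_k\coloneqq P_k^{k+d}.
\end{gather*}
A proper initial part of a segment has its trajectory from zero bounded by $b_0$.
Adding one letter and a bounded terminal matrix changes only its terminal condition.
Thus Lemma~\ref{lem:forget} bounds all $P_k^t$ uniformly.
We have $\Delta_k^t=0$ if $[k,t)$ contains a cut, and \eqref{eq:diff} gives
\begin{equation}\label{eq:Delta}
 \|\Delta_k^t\|\le K\gamma^{2(t-k)}\,\Ind\{\Cut_t(T_{t+1})\neq T_t\}.
\end{equation}

Because the policy has notice $d$, the matrix $\Pi_{k+1}$ is a function of $\Iset_k$.
Also $\Cut_k(\Pi_{k+1})=\Pi_k+\Delta_k^{k+d}$, and at a cut $\Ric_{\delta_k}(\Pi_{k+1})$ exceeds this matrix by at least $Q$.
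Summing \eqref{eq:square} yields
\begin{multline}\label{eq:main}
 \sum_{k<N}\E[g_k-J_\infty]+K\E\|\hx_N\|^2\\
 \ge\E[Z_N]+\sum_{k<N}\E[\hx_k^\T\Delta_k^{k+d}\hx_k]\\
 +c\sum_{k<N}\E\bigl[\|\tilde u_k\|^2+\Ind\{k\text{ is a cut}\}\|\hx_k\|^2\bigr],
\end{multline}
where $Z_N=\sum_{k<N}(\ell(\Pi_{k+1})+\theta\delta_k-J_\infty)$.
Since the cost is finite and $Q\succ0$, the term $\E\|\hx_N\|^2$ is bounded along a subsequence.

Let $Z'_N=\sum_{k<N+d}(\ell(P_{k+1}^{N+d})+\theta\delta_k-J_\infty)$.
This is the sum of $\En$ over the segments in $[0,N+d)$.
Each segment except the last contributes at least $1$, and the last contributes at least $-K$.
By \eqref{eq:Delta},
\begin{equation}\label{eq:Z}
 Z_N\ge Z'_N-Kd-K\gamma^{2d}\!\sum_{t<N+d}\!\Ind\{\Cut_t(T_{t+1})\neq T_t\}.
\end{equation}
Now take $T_t\equiv0$.
Monotonicity gives $\Delta_k^t\succeq0$.
Dividing \eqref{eq:main} by $N$ and passing to the limit along the subsequence, we obtain $J\ge J_\infty-K\gamma^{2d}$.
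\hfill\QED

\subsection{Proof of Theorem~\ref{thm:rigid}}
\label{app:rigid}

\emph{Part (i).}
We use the preceding construction with different terminal matrices.
If $t\ge q$ and $\delta_{t-q}\cdots\delta_{t-1}$ extends to a member of $\Yset$, that member is unique.
Let $T_t$ be its periodic Riccati matrix at time $t$.
In all other cases, let $T_t=0$.

Set $D_t=1$ if $t<q$, if $t$ is a cut, or if $\delta_{t-q}\cdots\delta_t$ is irregular.
Otherwise set $D_t=0$; in that case $\Cut_t(T_{t+1})=T_t$.
Write $\Dsum=\sum_{t<N+d}D_t$.
A segment with $\nu$ occurrences of irregular words contributes at most $\nu+q$ to $\Dsum$.
By Lemma~\ref{lem:defect}, it contributes at least $c\nu-K$ to $Z'_N$.
Unless it is the last segment, it also contributes at least $1$, and hence at least a fixed positive multiple of $\nu+q$.
Thus \eqref{eq:Z} gives, for large $d$,
\begin{equation}\label{eq:pay}
 Z_N\ge c\Dsum-Kd.
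\end{equation}

It remains to bound the terms $\hx_k^\T\Delta_k^{k+d}\hx_k$, which can now be negative.
Put $\tilde\Theta_k=0$ at cuts and $\tilde\Theta_k=\Theta_{\delta_k}(\Pi_{k+1})$ elsewhere.
Then
\begin{gather}
 \hx_{k+1}=\tilde\Theta_k\hx_k+\zeta_k+\omega_k,\label{eq:state}\\
 \|\zeta_k\|^2\le K\bigl(\|\tilde u_k\|^2+\Ind\{k\text{ is a cut}\}\|\hx_k\|^2\bigr).\notag
\end{gather}
If $k$ is not a cut and $d$ is large, \eqref{eq:lyap} and \eqref{eq:Delta} give $\tilde\Theta_k^\T\Pi_{k+1}\tilde\Theta_k\preceq\Pi_k-Q/2$, and $\Pi_k\succeq Q$.
Hence products of the $\tilde\Theta_k$ decay geometrically, uniformly in $d$.

Let $\Cset_i$ be the event $D_{i+1}=\dots=D_{i+d}=0$.
It is determined by $\Iset_i$ and is therefore independent of $\omega_i$.
Put $\kappa_i=e^{-\chi'd}$ on $\Cset_i$ and $\kappa_i=\gamma^d$ elsewhere.
We claim that, for $i<k$,
\begin{equation}\label{eq:key}
 \|\Delta_k^{k+d}\|^{1/2}\,\|\tilde\Theta_{k-1}\cdots\tilde\Theta_{i+1}\|\le KD_{k+d}\,\kappa_i\gamma^{k-i}.
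\end{equation}
We may assume that $(i,k+d)$ contains no cut, since otherwise the left side vanishes.
By \eqref{eq:diff}, $\|\Delta_k^{k+d}\|\le KD_{k+d}\|\Phi\|\|\Phi'\|$.
Here $\Phi$ and $\Phi'$ are the closed-loop products over $[k,k+d)$ along $P^{k+d}$ and $P^{k+d+1}$.
Their geometric decay proves \eqref{eq:key} outside $\Cset_i$.

On $\Cset_i$, the schedule follows one $\sigma\in\Yset$ on $(i,i+d]$.
In each of the products under consideration, the factor at a position $j\in(i,i+d]$ is $\Theta_{\delta_j}(P_{j+1}^t)$ for some $t\ge i+d+1$.
Lemma~\ref{lem:forget} gives $\|P_{j+1}^t-T_{j+1}\|\le K\gamma^{i+d-j}$.
The deviations of these factors from $\Theta_j^\sigma$ thus have a bounded sum.
A product of $l$ consecutive matrices $\Theta^\sigma_j$ has norm at most $Ke^{-\chi'l}$, including for $\chi'=\chi$ in the semisimple case.
Variation of constants and the discrete Gronwall inequality give the same bound, with a larger $K$, for the perturbed products.
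The positions in $(i,i+d]$, split at $k$ if necessary, therefore contribute $Ke^{-\chi'd}$.
The other $k-i-1$ positions contribute $K\gamma^{k-i}$.
This proves \eqref{eq:key}.

Put $S_i=\sum_{i<k<N}\gamma^{k-i}D_{k+d}$, so that $S_i\le K$ and $\sum_iS_i\le K\Dsum$.
Since time $0$ is a cut, \eqref{eq:state}, \eqref{eq:key}, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:error}
 \sum_{k<N}|\hx_k^\T\Delta_k^{k+d}\hx_k|\le K\sum_{i<N}\kappa_i^2(\|\zeta_i\|^2+\|\omega_i\|^2)S_i.
\end{equation}
For large $d$, the terms with $\zeta_i$ are absorbed by the last sum in \eqref{eq:main}.
For $\eta>0$ and $\tau=\eta e^{2\chi'd}$, we have
\[
 \kappa_i^2\|\omega_i\|^2\le\eta+\|\omega_i\|^2\bigl(\gamma^{2d}\Ind\{\Cset_i^c\}+\Ind\{\|\omega_i\|^2>\tau\}\bigr).
\]
Moreover, $\sum_{i<N}\Prob(\Cset_i^c)\le d\,\E[\Dsum]$.
By independence and the Gaussian tail bound, the terms with $\omega_i$ in \eqref{eq:error} have expectation at most
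\[
 K(\eta+d\gamma^{2d})\E[\Dsum]+KNe^{-c\tau}.
\]
Choose $\eta$ small and then $d$ large, so that \eqref{eq:pay} absorbs the first term.
Now \eqref{eq:main} yields $J\ge J_\infty-Ke^{-c\tau}$, which proves (i).

\emph{Part (ii).}
Repeat the construction with the same cuts, but take $T_t\equiv P_*$ and $\Cut_t\equiv P_*$ at cuts.
All matrices then dominate $P_*$.
Hence $\Ric_{\delta_k}(\Pi_{k+1})\succeq\Cut_k(\Pi_{k+1})$ and $\Delta_k^t\succeq0$.
Inequality \eqref{eq:main} holds without its last sum, and \eqref{eq:pay} holds because $\En(\sigma,P_*)\ge\En(\sigma,0)$.
Thus $J\ge J_\infty$ for large $d$.

\emph{Part (iii).}
Apply \eqref{eq:square} to Algorithm~1 with $\Pi_t=P_t$.
The terms $\ell(P_{t+1})+\theta\sigma_t$ average to $J_\infty$, and a reserved slot adds $\theta-\hx_t^\T M\hx_t$.
No other slot in $[t-d,t)$ is reserved, so $\E[\hx_t\mid\Iset_{t-d}]=\Phi_d\hx_{t-d}$.
By Jensen's inequality, each reservation lowers the conditional expected cost by at least $1$.

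Put $\phi_d=\|M^{1/2}\Phi_d\|\le K\gamma^d$.
Since $W\succ0$, the component of $M^{1/2}\Phi_d\hx_{t-d}$ along some unit vector is, given $\Iset_{t-d-1}$, Gaussian with variance at least $c\phi_d^2$.
Whatever its mean is, a reservation occurs with probability at least $\exp(-K/\phi_d^2)$.
Consequently,
\[
 \Gamma_d\ge\frac{\exp(-K/\phi_d^2)}{q(d+1)}.
\]
Since $A$ is invertible, $M\neq0$ and all $\Theta_t^\sigma$ are invertible.
Thus $\phi_d\ge e^{-Kd}$, which gives the first bound.
If a slowest mode is visible, choose $\sigma$ and $t_0$ accordingly.
Then $M\xi_{t_0}\neq0$ and
\[
 \phi_d\ge\|M^{1/2}\xi_{t_0}\|/\|\xi_{t_0-d}\|\ge ce^{-\chi d},
\]
which gives the second.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:soft}}
\label{app:soft}

Take $\sigma^\pm$ from Lemma~\ref{lem:tie}, with $L\ge2d$ to be chosen.
By Lemma~\ref{lem:energy}(iii), their trajectories lie in a fixed compact set of matrices $P\succeq P_*$.

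We first bound $X_r$ from below.
Suppose that $\Ric_0(P)=\Ric_1(P')$ with $P,P'\succeq P_*$.
Since $A$ is invertible, $P=P'-P'B(R+B^\T P'B)^{-1}B^\T P'$, and therefore
\[
 B^\T PB=R-R(R+B^\T P'B)^{-1}R\prec R.
\]
This contradicts Assumption~\ref{as:3}.
Since $\sigma^+_L\neq\sigma^-_L$, compactness gives $\|X_L\|\ge c$.
The earlier letters agree, and the closed-loop matrices have uniformly bounded inverses.
By \eqref{eq:diff} and Lemma~\ref{lem:forget},
\begin{gather*}
 ce^{-K_1d}\le\|X_r\|\le K\gamma^d,\\
 \|X_j\|\le K\gamma^{r-j}\|X_r\|\quad(j\le r),
\end{gather*}
with constants independent of $L$.

Next, consider $Y_j=\Ric_{\delta_j}(\Pi_{j+1})-\Pi_j$ in a block of Algorithm~2.
\begin{itemize}
\item For $j<r$, Taylor expansion about the midpoint of $P^\pm_{j+1}$ gives $\|Y_j\|\le K\|X_{j+1}\|^2$.
\item For $j=r$, we have $Y_r=sX_r/2$.
\item For $r<j<m-1$, we have $Y_j=0$.
\item Since $X_m=X_0$, we have $\|Y_{m-1}\|\le K\gamma^r\|X_r\|$.
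\end{itemize}
In particular, $Y_j\preceq Q/2$ for large $d$.
By \eqref{eq:lyap}, $V_k=\hx_k^\T\Pi_k\hx_k$ satisfies $\E[V_{k+1}]\le\gamma\E[V_k]+K$.
Hence $\sup_k\E\|\hx_k\|^2\le K$.

The sign $s$ has mean zero and is an even function of $\omega=\omega_{r-1}$, which is independent of $\hx_r-\omega$.
If $\mu$ denotes the median of $\omega^\T X_r\omega$, it follows that
\[
 \E[s\,\hx_r^\T X_r\hx_r]=-\E|\omega^\T X_r\omega-\mu|\le-c\|X_r\|.
\]
The inequality holds because, for $W\succ0$, the map $X\mapsto\min_a\E|\omega^\T X\omega-a|$ is a norm on symmetric matrices.

Finally, $\E[\Pi_j]=(P_j^++P_j^-)/2$, $\E[\delta_j]=(\sigma_j^++\sigma_j^-)/2$, and $E(\sigma^+)=E(\sigma^-)\le K\gamma^L$.
Summing \eqref{eq:square} over the blocks gives
\[
 m(J-J_\infty)\le K\gamma^L-\|X_r\|\bigl(c-K\|X_r\|-K\gamma^r\bigr).
\]
Let $L=K_2d$ for a sufficiently large integer $K_2$.
For large $d$, the right side is at most $-ce^{-K_1d}$.
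Since $m\le e^{KL}$, the theorem follows.
\hfill\QED

\subsection{Proofs of Propositions~\ref{prop:full} and~\ref{prop:scalar}}
\label{app:ex}

\emph{Proposition~\ref{prop:full}.}
Let $f_l(P)=\theta+\sum_{j<l}\ell(\Ric_0^j(P))$.
This is the cost of an interval of length $l$ between two actuations when the matrix at the later one is $P$.
Since $W\succ0$ and $A$ has spectral radius at least one, $f_l(Q)/l\to\infty$, and the schedule without actuation has infinite excess.
For all but countably many $\theta$, the ratio $f_l(Q)/l$ has a unique minimizer $p$.

At every actuation, $Q\preceq P\preceq Q+K\varepsilon I$, because $B$ is invertible.
By \eqref{eq:diff}, the map $\Ric_1\circ\Ric_0^{p-1}$ contracts this set by a factor $O(\varepsilon^2)$.
Let $P^\circ$ be its fixed point, and put $J^\circ=f_p(P^\circ)/p=f_p(Q)/p+O(\varepsilon)$.

Subtract $J^\circ$ per step from the cost of a periodic schedule.
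For small $\varepsilon$, an interval of length $l\neq p$ contributes at least $f_l(Q)-lJ^\circ\ge c$, where $c$ is independent of $\varepsilon$.
By the contraction, a maximal run of intervals of length $p$ contributes at least $-K\varepsilon$.
Every periodic schedule with an interval of length other than $p$ therefore contributes at least $c/2$ per period.
Lemma~\ref{lem:energy}(i) gives $J_\infty=J^\circ$, and the claim follows.

\emph{Proposition~\ref{prop:scalar}.}
The threshold structure and balanced words below are average-cost counterparts of those in \cite{dance}.
Here $\Sigma=W=1$ and
\[
 \Ric_0(P)=1+\frac P4,\qquad\Ric_1(P)=1+\frac{P}{4(1+P)}.
\]
The interval $\mathcal{P}=[1,4/3]$ is invariant and contains all periodic trajectories.
On it, $\Ric_0'=1/4$, $0<\Ric_1'\le1/16$, and $\max\Ric_1<\min\Ric_0$.

Let $\psi(T)=\liminf_m\min_{|\sigma|=m}\En(\sigma,T)$.
It is finite by Lemmas~\ref{lem:forget} and~\ref{lem:energy}, and its difference quotients on $\mathcal{P}$ lie in $[1,4/3]$.
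By dynamic programming, the residual
\[
 e(T,\delta)=\ell(T)+\theta\delta-J_\infty+\psi(\Ric_\delta(T))-\psi(T)
\]
satisfies $\min_\delta e(T,\delta)=0$.
The excess of a word is the sum of its residuals over a period.
Call a word \emph{exact} if all its residuals vanish along some trajectory in $\mathcal{P}$.
By compactness, the residuals of any other word of length $L$ total at least some $\varepsilon_L>0$.

The function $\psi\circ\Ric_0-\psi\circ\Ric_1$ is strictly increasing, since $1/4>(4/3)/16$.
Exact letters therefore obey a threshold rule, with the letter $1$ above the threshold.
Read two exact words of equal length backward, and record for each the pair consisting of the number of ones so far and the current $P$.
Strict lexicographic order of these pairs is preserved.
For equal counts this follows from the threshold rule, and when the counts become equal it follows from $\max\Ric_1<\min\Ric_0$.
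Starting one count at $0$ and the other at $1$, and then exchanging the roles, shows that the numbers of ones differ by at most one.
Thus the exact words form a balanced set closed under taking factors.
Such a set has at most $L+1$ words of length $L$ \cite[Prop.~2.1.2]{lothaire}.

The function $J_\infty(\theta)$ is concave.
Let $\rho$ be a one-sided derivative at $\theta$.
Nearly optimal periodic schedules at nearby prices have rates tending to $\rho$, and their excess per step at $\theta$ tends to zero.
The fraction of their length-$L$ factors that are not exact thus tends to zero.
By balance, the two one-sided derivatives differ by at most $1/L$ for every $L$.
Hence $J_\infty$ is continuously differentiable.

Since $1/8\le\psi\circ\Ric_0-\psi\circ\Ric_1\le16/63$, the derivative is $1$ for $\theta<1/8$ and $0$ for $\theta>16/63$.
It therefore takes every irrational value in $(0,1)$.
An optimal periodic schedule has rate $J_\infty'(\theta)$, so none exists at such a price.
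By Lemma~\ref{lem:defect}, these uncountably many prices are nonrigid.

Now let $J_\infty'$ be differentiable at $\theta$, which holds almost everywhere.
An exact word of length $2L+1$ has two equal factors of length $L$.
Lemma~\ref{lem:close}(i) then gives a schedule with period at most $L+1$ and excess at most $K\gamma^L$.
Its rate $\rho_L$ satisfies
\[
 J_\infty(\theta+t)\le J_\infty(\theta)+K\gamma^L+t\rho_L.
\]
Taking $t=\pm\gamma^{L/2}$ yields $|\rho_L-J'_\infty(\theta)|\le K\gamma^{L/2}$.
If $\rho_L\neq\rho_{L+1}$, they differ by at least $(L+2)^{-2}$.
The sequence is therefore eventually constant, and $J'_\infty(\theta)=a/p$ for some integers $a$ and $p\ge1$.

The level sets of $J'_\infty$ are intervals.
After excluding their countably many endpoints at rational levels, we may assume that $J_\infty$ is affine on some interval $[\theta-t,\theta+t]$.
The excess is nonnegative at both ends, so a word of length $m$ with $k$ ones has excess at least $t|k-ma/p|$ at $\theta$.
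Suppose that $m\ge p$ and the excess is below $\min\{t/p,\varepsilon_p\}$.
Then the rate is $a/p$, and all length-$p$ factors of the schedule are exact.
Their numbers of ones differ by at most one and have mean $a$, so all equal $a$.
The schedule thus has period $p$, which proves rigidity.
\hfill\QED

\begin{thebibliography}{10}

\bibitem{no1}
S.~Nishida and K.~Okano, ``Event-based control via sparsity-promoting regularization: A rollout approach with performance guarantees,'' in \emph{Proc. Amer. Control Conf.}, 2026, arXiv:2509.24799.

\bibitem{astrom}
K.~J. {\AA}str{\"o}m and B.~M. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. 41st IEEE Conf. Decis. Control}, 2002.

\bibitem{antunes}
D.~Antunes and W.~P. M.~H. Heemels, ``Rollout event-triggered control: Beyond periodic control performance,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~12, pp. 3296--3311, 2014.

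\bibitem{no2}
S.~Nishida and K.~Okano, ``Linear quadratic control with event-based control actions: Performance beyond periodic control,'' arXiv:2611.27416, 2026.

\bibitem{trimpe}
S.~Trimpe and D.~Baumann, ``Resource-aware IoT control: Saving communication through predictive triggering,'' \emph{IEEE Internet Things J.}, vol.~6, no.~3, 2019.

\bibitem{zhao}
L.~Zhao, W.~Zhang, J.~Hu, A.~Abate, and C.~J. Tomlin, ``On the optimal solutions of the infinite-horizon linear sensor scheduling problem,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~10, 2014.

\bibitem{dance}
C.~R. Dance and T.~Silander, ``Optimal policies for observing time series and related restless bandit problems,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019, arXiv:1703.10010.

\bibitem{yuan}
G.~Yuan and B.~R. Hunt, ``Optimal orbits of hyperbolic systems,'' \emph{Nonlinearity}, vol.~12, no.~4, 1999.

\bibitem{clt}
G.~Contreras, A.~O. Lopes, and P.~Thieullen, ``Lyapunov minimizing measures for expanding maps of the circle,'' \emph{Ergodic Theory Dynam. Systems}, vol.~21, no.~5, 2001.

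\bibitem{lothaire}
M.~Lothaire, \emph{Algebraic Combinatorics on Words}. Cambridge University Press, 2002.

\end{thebibliography}

\end{document}
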